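# THE LANDSCAPE OF BLIND DECONVOLUTION BECOMES BENIGN AT $K^{5/3}$ MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithms, how many measurements remove all spurious local minima from the unpenalized least-squares loss for Fourier–Gaussian blind deconvolution. For typical signals in $\mathbb C^K$, the answer is $K^{5/3}$. When $m\gtrsim (K\log K)^{5/3}$, every second-order critical point recovers the ground truth with high probability, although the restricted isometry property requires order $K^2$ measurements. When $4K\le m=o(K^{5/3}/\log K)$, spurious local minima exist with probability tending to one. The exponent comes from filters that are very large on about $K$ frequencies. The large part of such a filter has about $K^2/m$ degrees of freedom, and it needs about $m^2/K^3$ frequencies to fall back to ordinary size. The landscape changes when these two numbers cross.

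## 1 INTRODUCTION

In blind deconvolution (BD), two vectors $h^\star,x^\star\in\mathbb C^K$ are observed through

$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j,\qquad 1\le j\le m. \tag{1}$$

Here $2\le K<m$, the $a_j\sim\mathcal{CN}(0,I_K)$ are independent, and $b_j^{\mathsf H}$ consists of the first $K$ entries of row $j$ of the unitary $m$-point Fourier matrix. The model describes a randomly coded message sent through an unknown channel with $K$ taps (Ahmed et al., 2014). Wirtinger flow seeks the two vectors by descending

$$f(h,x)=\sum_{j=1}^m\big|b_j^{\mathsf H}hx^{\mathsf H}a_j-y_j\big|^2. \tag{2}$$

### 1.1 RELATED WORKS

Guarantees with nearly linear sample size concern a particular trajectory or a restricted region. Li et al. (2019) use a spectral start and an incoherence penalty, Ma et al. (2018) remove the penalty, and Dong & Shi (2019) study random starts. Pinilla & Egiazarian (2027) exclude spurious stationary points on a set of spectrally flat filters around a computed anchor.

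Our starting point is Anonymous (2027), which proves convergence from a random start when $m\gtrsim K^3\log^{11}m$. That analysis controls the gradient at all points simultaneously, through a restricted isometry property (RIP) valid for $m\gtrsim K^2\log K$. It also tracks the norm product $\|h\|\|x\|$, and it suggests that better sample bounds should exploit the specific trajectory. We ask at what sample size this becomes necessary: how far down can a guarantee that covers every point be true?

The RIP implies a benign landscape (Ge et al., 2017; see McRae, 2026, Theorem 1.1, for the unpenalized complex case). The resulting bound $m\gtrsim K^2\log K$ is the best we know for (2). When both sensing vectors are real and sub-Gaussian, McRae (2026) obtains a benign landscape with order $K\log K$ samples. His argument needs a restricted lower isometry, which fails for (1). His Remark 1.8 notes this and suggests proving that second-order points are automatically incoherent. We prove such a statement and locate the sample size at which it stops being true.

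Our construction of spurious minima pairs a concentrated filter with a signal annihilated by the corresponding sensing vectors. Krahmer & Stöger (2021) used this kind of pairing to expose instability of nuclear-norm minimization. Our polynomial estimates adapt the trigonometric Remez inequality (Erdélyi, 1992), the division into good and bad intervals (Kovrijkine, 2001), and the time–bandwidth dimension count (Landau & Pollak, 1962).

### 1.2 MAIN CONTRIBUTIONS

- We prove that (2) has a benign global landscape with about $K^{5/3}$ measurements, without a penalty or a constraint.
- We prove that the exponent $5/3$ is optimal by constructing spurious local minima throughout the range $4K\le m=o(K^{5/3}/\log K)$.
- We show that the landscape is benign in a regime where the restricted lower isometry constant is smaller than every power of $K$.

## 2 THE LOSS IN POLYNOMIAL COORDINATES

Let $\mathcal P$ be the space of functions $q(\theta)=\sum_{k=0}^{K-1}c_ke^{\mathrm ik\theta}$. Put $\theta_j=2\pi j/m$ and $q_j=q(\theta_j)$, and identify $q$ with its vector of samples. After reordering the measurements, $p_j=\sqrt m\,b_j^{\mathsf H}h$ defines an element of $\mathcal P$. Let $A$ have rows $A_j=a_j^{\mathsf T}$. Conjugating $x,x^\star$ and rescaling $y$ turns $mf$ into

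$$F(p,x)=\|p\,Ax-y\|^2,\qquad y=p^\star Ax^\star, \tag{3}$$

where products of vectors in $\mathbb C^m$ are entrywise. The loss is invariant under $(p,x)\mapsto(\alpha p,x/\alpha)$.

A *second-order point* has zero gradient and positive semidefinite real Hessian. The landscape is *benign* if every such point satisfies $hx^{\mathsf H}=h^\star x^{\star\mathsf H}$.

We write $\langle a,b\rangle=a^{\mathsf H}b$. For an index set $S$, $A_S$ is the corresponding row submatrix and $\|\cdot\|_S$ is the Euclidean norm on $S$. The norm $\|q\|_\infty$ is the supremum over all real $\theta$. We use $\|q\|_\infty\le\|q\|$ and Bernstein's inequalities $\|q'\|_\infty\le K\|q\|_\infty$ and $|q(\theta+\mathrm it)|\le e^{K|t|}\|q\|_\infty$. The letters $c,C$ denote positive numerical constants.

## 3 MAIN RESULT: THE $K^{5/3}$ THRESHOLD

The ground truth is fixed independently of the $a_j$, with $\|h^\star\|=\|x^\star\|=1$. Its incoherence is $\mu=\sqrt m\max_j|b_j^{\mathsf H}h^\star|\in[1,\sqrt K]$.

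**Theorem 1 (Benign landscape).** *There is a numerical constant $C$ such that, if*

$$m\ge CK^{5/3}(\mu+\log m)^{2/3}\log m, \tag{4}$$

*then with probability at least $1-m^{-10}$ every second-order point of $f$ satisfies $hx^{\mathsf H}=h^\star x^{\star\mathsf H}$.*

*Proof.* See Appendices A–D. □

**Theorem 2 (Spurious local minima).** *Let $K\to\infty$ with $4K\le m=o(K^{5/3}/\log K)$, and suppose $\min_j|b_j^{\mathsf H}h^\star|\ge m^{-3/2}$. With probability tending to one, $f$ has a local minimizer with*

$$f(h,x)>0,\qquad \frac{|\langle x,x^\star\rangle|^2}{\|x\|^2}\le\frac{2\log K}{K},\qquad \|h\|\|x\|\ge e^{cK^2/m}.$$

*Proof.* See Appendices E–F. □

The two theorems have the following consequences.

- If $h^\star$ is uniform on the sphere, then $m|b_j^{\mathsf H}h^\star|^2/K\sim\mathrm{Beta}(1,K-1)$. With probability $1-O(1/m)$, we have $\mu\le C\sqrt{\log m}$ and the hypothesis of Theorem 2 holds. For such filters, and for spectrally flat ones, the threshold lies between the orders $K^{5/3}/\log K$ and $(K\log K)^{5/3}$.
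- Even at the largest coherence, $\mu=\sqrt K$, condition (4) asks only for the RIP sample size $K^2\log K$.
- The minima in Theorem 2 have a huge norm product. Their existence is compatible with successful recovery from unit-norm random starts.

**Remark 3 (Lower isometry).** *For $4K\le m\le K^2$, let $x$ annihilate $K-1$ consecutive rows of $A$, and let $p$ be the Chebyshev polynomial of Lemma 8 for that arc. With high probability, $\sum_j|b_j^{\mathsf H}hx^{\mathsf H}a_j|^2\le CKe^{-cK^2/m}\|h\|^2\|x\|^2$. Theorem 1 thus applies where the rank-one lower isometry constant is at most $\exp(-K^{1/3-o(1)})$.*

## 4 WHY THE EXPONENT IS 5/3

This section is heuristic and ignores logarithms. The proofs do not rely on it.

Suppose $p$ is huge on an arc of about $K$ frequencies. To keep the loss moderate, $Ax$ must nearly vanish there, which can pin $x$ far from the truth. Elements of $\mathcal P$ vary on a scale of $m/K$ frequencies, so the large part of $p$ has about $d=K^2/m$ degrees of freedom. At depth $i$ inside the arc, its magnitude is at most about $\exp(d\sqrt{i/K})$. The arc therefore has an edge of $n=K/d^2=m^2/K^3$ frequencies on which $p$ is too small to pin $x$. The equation $n=d$ gives $m=K^{5/3}$.

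### 4.1 ABOVE THE THRESHOLD: THE EDGE IS TOO WIDE

Optimality in $p$ requires $Ax$ to be small on the edge as well. Optimality in $x$ and nonnegative curvature confine $x$ to a small set determined by the magnitude profile of $p$. For one profile, the Gaussian rows on the edge nearly annihilate a point of that set with probability $e^{-cn}$. There are only about $e^d$ profiles, so this never happens when $n\gg d$.

### 4.2 BELOW THE THRESHOLD: HOLES PAY FOR THE EDGE

A polynomial can vanish at about $d$ chosen frequencies in the arc and remain huge at the others. Each choice of these holes pins $x$ in a different direction. When $d\gg n$, one of the exponentially many choices also makes $Ax$ nearly vanish on the edge. The two factors then hold each other in place.

## 5 CONCLUSION AND LIMITATIONS

The unpenalized BD landscape has its own sample threshold, $K^{5/3}$, strictly between the number of unknowns and the RIP threshold. Below it, a convergence proof has to use information about where the iterates go.

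A factor $\log^{8/3}K$ separates our two bounds, and we do not know whether the dependence on $\mu$ is sharp. Theorem 1 treats exact second-order points for noiseless data and gives no iteration count. Finally, our spurious minima are nearly uncorrelated with $x^\star$. Minima with substantial correlation may disappear at a smaller sample size.

## REFERENCES

A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory*, 2014.

Anonymous. Wirtinger flow for blind deconvolution from random initialization. Submitted to ICLR, 2027.

A. Beurling. *Études sur un problème de majoration*. Thesis, Uppsala, 1933.

D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.

J. Dong and Y. Shi. Blind demixing via Wirtinger flow with random initialization. *AISTATS*, 2019.

T. Erdélyi. Remez-type inequalities on the size of generalized polynomials. *J. London Math. Soc.*, 1992.

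R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 2001.

F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*, 2021.

H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. *Bell Syst. Tech. J.*, 1962.

X. Li, S. Ling, T. Strohmer, and K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.*, 2019.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *ICML*, 2018.

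A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

D. A. Nicks, P. J. Rippon, and G. M. Stallard. Baker's conjecture for functions with real zeros. arXiv:1502.02526, 2015.

S. Pinilla and K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735, 2027.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## A UNIFORM CONTROL OF THE SENSING MAP

The proof of Theorem 1 uses the parameters

$$s=\lceil C_0K\log m\rceil,\quad \kappa=\mu^2s,\quad \sigma=\frac{4\pi s}{m},\quad n=\Big\lfloor\frac{c_0m}{K^2\sigma}\Big\rfloor,\quad L^2=\frac{\varepsilon m}{s},\quad \tau=nL^2.$$

The constants $C_0$ and $c_0$ come from Lemmas 4 and 6. The constant $\varepsilon>0$ is sufficiently small, and the constants $c,C$ in the proofs do not depend on it. The constant in (4) is chosen last. Since $n\asymp m^2/(K^3\log m)$ and $\mu^2K\le\mu^{2/3}K^{5/3}$, condition (4) gives

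$$\kappa\le\varepsilon^2m,\qquad \sigma\log m\le\varepsilon,\qquad K\sigma\log^3m+\log m\le\varepsilon^2n,\qquad \kappa\le\varepsilon\tau. \tag{5}$$

Let $G=\sum_j|p_j^\star|^2A_j^{\mathsf H}A_j$, and let $\lambda(q)$ be the $s$th largest of the $|q_j|$. Let $\mathcal S$ be the family of unions of at most $K$ cyclic intervals of indices. A nonzero real trigonometric polynomial of degree below $K$ has fewer than $2K$ zeros, so every set $\{j:|q_j|^2>t\}$ with $q\in\mathcal P$ belongs to $\mathcal S$.

The following lemma replaces the RIP. It measures errors by $\|qAv\|$ rather than by $\|q\|\|v\|$.

**Lemma 4.** *With probability at least $1-m^{-11}$, the following hold for all $S\in\mathcal S$, $q\in\mathcal P$, $R>0$, and unit vectors $z,v$:*

$$\|A_S\|^2\le4(|S|+s),\qquad \|G-mI\|\le C\sqrt{\kappa m}, \tag{6}$$

$$s\lambda(q)^2\le2\|qAv\|^2,\qquad \|\min(|q|,R)Az\|^2\le8\|qAv\|^2+8sR^2, \tag{7}$$

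$$\big|\langle p^\star Az,qAv\rangle-\beta(q)\langle z,v\rangle\big|\le C\sqrt\kappa\,\|qAv\|. \tag{8}$$

*Here $\beta(q)$ is a scalar that does not depend on $z,v$.*

*Proof.* We have $|\mathcal S|\le(m+1)^{2K}$. For large $C_0$, Gaussian singular value bounds and a union bound give the first inequality in (6). They also give $\|A_Sv\|^2\ge|S|/2$ for all $S\in\mathcal S$ with $|S|\ge s$.

Put $S_t=\{j:|q_j|^2>t\}$, $\lambda=\lambda(q)$, and

$$N^2=\int_0^{\lambda^2}|S_t|\,dt=\sum_j\min(|q_j|,\lambda)^2\ge s\lambda^2.$$

We have $|S_t|\ge s$ exactly when $t<\lambda^2$. Hence

$$\|qAv\|^2=\int_0^\infty\|A_{S_t}v\|^2dt\ge\frac{N^2}2,\qquad \int_0^{R^2}\|A_{S_t}z\|^2dt\le4N^2+8sR^2.$$

This proves (7).

For fixed $S\in\mathcal S$, the vectors $\psi=\overline{p^\star}q\,1_{S^c}$ form a space of dimension at most $K$. We claim that, simultaneously for all these vectors,

$$\Big\|\sum_j\psi_j(A_j^{\mathsf H}A_j-I)\Big\|\le C\big(\sqrt s\,\|\psi\|+s\max_j|\psi_j|\big). \tag{9}$$

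For fixed $\psi,z,v$, Bernstein's inequality for subexponential variables bounds the corresponding bilinear form in this way, with failure probability $4e^{-s}$. Take a union bound over $S$, over $1/4$-nets for $z,v$, and over an $m^{-2}$-net of unit vectors $\psi$. There are $e^{O(K\log m)}$ choices. Since $\|A\|^2\le8m$, replacing $\psi$ by its net point changes both sides of (9) by $O(1)$. The claim follows.

Taking $q=p^\star$ and $S=\emptyset$ completes (6). For (8), take $S=S_{\lambda^2}$ and $\beta(q)=\sum_j\psi_j$. By (9), the indices outside $S$ contribute an error of at most $C\mu\sqrt s\,N$. The indices in $S$ contribute at most $\mu\|A_S\|\|qAv\|\le\sqrt{8\kappa}\,\|qAv\|$. □

On this event, (5) gives $mI/2\preceq G\preceq2mI$.

## B SECOND-ORDER POINTS

This section extracts three inequalities from optimality. For a pair $(p,x)$ with $\|x\|=1$, define

$$u=Ax,\qquad \rho=\frac{\langle x,Gx^\star\rangle}{\langle x,Gx\rangle},\qquad z=x^\star-\rho x,\qquad w=p-\rho p^\star.$$

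Then $\langle x,Gz\rangle=0$, $|\rho|\le2$, and $\|z\|\le2$. Write $\|v\|_w^2=\|wAv\|^2+\kappa\|v\|^2$.

**Lemma 5.** *On the event of Lemma 4, every second-order point has $x\ne0$. After rescaling to $\|x\|=1$, it satisfies, for all $v$,*

$$\|wu\|\le C\sqrt\kappa\,\|z\|, \tag{10}$$

$$|\rho|\,|\langle Gz,v\rangle|\le C\sqrt\kappa\,\|z\|\,\|v\|_w, \tag{11}$$

$$m|\langle x^\star,v\rangle|^2\le C\big(|\rho|^2\langle v,Gv\rangle+\|v\|_w^2\big). \tag{12}$$

*If also $\|w\|_\infty\le L$, then $z=0$ and $w=0$, so the point recovers the ground truth.*

*Proof.* Let $r=pAx-y$.

*Step 1: curvature.* For all $q\in\mathcal P$ and $v\in\mathbb C^K$,

$$\|qAx+pAv\|^2+2\operatorname{Re}\langle r,qAv\rangle\ge0.$$

Use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, take $q=\alpha p^\star$, and optimize over $\alpha\in\mathbb C$. This gives $|\langle r,p^\star Av\rangle|\le2\|p^\star Ax\|\|pAv\|$. Regrouping the four factors before applying Cauchy–Schwarz gives $|\langle pAx,p^\star Av\rangle|\le\|p^\star Ax\|\|pAv\|$. Therefore

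$$|\langle Gx^\star,v\rangle|=|\langle y,p^\star Av\rangle|\le3\|p^\star Ax\|\|pAv\|.$$

The choice $v=x^\star$ excludes $x=0$. With $\|x\|=1$, the bound (6) and $p=\rho p^\star+w$ yield (12).

*Step 2: stationarity in $p$.* The residual $r=wu-p^\star Az$ is orthogonal to $qu$ for every $q\in\mathcal P$. Taking $q=p^\star$ gives $\langle p^\star u,wu\rangle=0$, so (8) implies $|\beta(w)|\le C\sqrt\kappa\|wu\|$. Taking $q=w$ and using (8) again gives

$$\|wu\|^2=\langle p^\star Az,wu\rangle\le C\sqrt\kappa\,\|z\|\|wu\|.$$

This proves (10), and also $|\beta(w)|\le C\kappa\|z\|$.

*Step 3: stationarity in $x$.* Expanding $\langle r,pAv\rangle=0$ gives

$$\rho\langle Gz,v\rangle=\rho\langle wu,p^\star Av\rangle+\langle wu,wAv\rangle-\langle p^\star Az,wAv\rangle.$$

Bound the first and third terms by (8), and the second by Cauchy–Schwarz. By Step 2, each is at most $C\sqrt\kappa\|z\|\|v\|_w$ in modulus. This proves (11).

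*Step 4: bounded filters.* If $\|w\|_\infty\le L$, then (7) and (10) give $\|v\|_w^2\le C(\kappa+sL^2)\|v\|^2\le C\varepsilon m\|v\|^2$. Taking $v=x^\star$ in (12) shows $|\rho|\ge c$. Taking $v=z$ in (11) then gives $cm\|z\|^2\le C\sqrt{\varepsilon\kappa m}\,\|z\|^2$, so $z=0$. By (10) and (7), $\lambda(w)=0$. Thus $w$ has more than $m-s\ge K$ zeros and vanishes identically. □

## C POLYNOMIALS THAT ARE LARGE ON FEW FREQUENCIES

This section is deterministic. It uses two classical results.

**Beurling's estimate** (Beurling, 1933, p. 96; see Nicks et al., 2015, Lemma 4.1). Let $\phi$ be entire, let $B(t)=\max_{|\zeta|=t}\log^+|\phi(\zeta)|$, and let $E=\{t:\min_{|\zeta|=t}|\phi(\zeta)|\le1\}$. For $0<t_1<t_2$,

$$B(t_1)\le C\exp\Big(-\frac12\int_{E\cap(t_1,t_2)}\frac{dt}t\Big)B(t_2).$$

**Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A list of $N_1$ real polynomials of degree at most two in $N_2$ real variables realizes at most $(CN_1)^{N_2}$ sign vectors in $\{-,0,+\}^{N_1}$.

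The next lemma bounds the height, the edge width, and the number of magnitude profiles of the polynomials in question.

**Lemma 6.** *Let $s\ge K$ and $\sigma=4\pi s/m$, with $\sigma\log m$ below a small numerical constant. Let $\mathcal Q$ consist of the $q\in\mathcal P$ for which $|q_j|>1$ at no more than $s$ indices.*

1. *Every $q\in\mathcal Q$ satisfies $\|q\|_\infty\le e^{CK\sigma}$.*
2. *If $K\sigma\ge1$, $q\in\mathcal Q$, and $\|q\|_\infty>\Lambda\ge1$, then $\Lambda/2\le|q_j|\le2\Lambda$ on some $\lfloor c_0m/(K^2\sigma)\rfloor$ consecutive indices. Here $0<c_0\le1/(4\pi)$ is numerical.*
3. *There is a set $\mathcal D\subset[0,\infty)^m$ with $\log|\mathcal D|\le CK\sigma\log^3m$ such that every $q\in\mathcal Q$ has some $D\in\mathcal D$ with*

$$D_j\le4|q_j|^2,\qquad |q_j|\le\max(3\sqrt{D_j},C)\qquad\text{for all }j.$$

*Proof.* The set $\Omega=\{\theta:|q(\theta)|>1\}$ has at most $K$ arcs and contains at most $s$ grid points. Its length is therefore at most $2\pi(s+K)/m\le\sigma$.

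Let $g=\log^+|q|$, and let $P_t$ be the Poisson kernel at radius $e^{-t}$. We first show

$$g\le Kt/2+P_t*g. \tag{13}$$

Write $q(\theta)=Q(e^{\mathrm i\theta})$. Remove roots at zero and reflect the other roots out of the open unit disk, preserving $|Q|$ on the circle. For $|\zeta|\ge1=|\xi|$ and $0<b<1$,

$$|b\xi-\zeta|^2-b|\xi-\zeta|^2=(1-b)(|\zeta|^2-b)\ge0.$$

Multiplying over the roots gives $\log|Q(\xi)|\le Kt/2+\log|Q(e^{-t}\xi)|$. The Poisson formula then gives (13). We also use $P_t(\theta)\le Ct/(t+|\theta|)^2$ for $t\le5$, with distances taken on the circle.

*Part 1.* By (13), $\max g\le Kt/2+(C\sigma/t)\max g$. Take $t=2C\sigma$.

*Part 2.* Regard $\Omega'=\{|q|>\Lambda\}$ as a periodic open subset of $\mathbb R$, and fix $\theta'\in\Omega'$. The function

$$\theta\mapsto|\Omega'\cap[\theta',\theta]|-\frac{\theta-\theta'}{\log m},\qquad\theta\ge\theta',$$

initially increases and tends to $-\infty$. Let $\vartheta$ be a maximizer. The function is strictly monotone near each point outside $\partial\Omega'$, so $|q(\vartheta)|=\Lambda$. Maximality gives $|\Omega'\cap[\vartheta,\vartheta+t]|\le t/\log m$ for all $t>0$.

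Set $t_1=1/(K^2\sigma)\le\sigma$ and $t_2=2\sigma$. Integration by parts gives

$$\int_{t_1}^{t_2}1_{\Omega'}(\vartheta+t)\frac{dt}t\le\frac{1+\log(t_2/t_1)}{\log m}\le C.$$

Apply Beurling's estimate to $\phi(\zeta)=q(\vartheta+\zeta)/\Lambda$. Part 1 and Bernstein's inequality give $B(t_2)\le CK\sigma$, so

$$B(t_1)\le C\sqrt{t_1/t_2}\,K\sigma\le C.$$

By Cauchy's estimate, $|\phi(\zeta)-\phi(0)|\le1/2$ for $|\zeta|\le ct_1$. Since $|\phi(0)|=1$, Part 2 follows.

*Part 3.* Partition the circle into $K$ equal windows. For a window centered at $\vartheta$, put $\varrho(\theta)=1/K+|\theta-\vartheta|$ and $\gamma=\max(g/\varrho)$. Use (13) at $\theta$ with $t=\varrho(\theta)$. Since $t+|\theta-\theta'|\ge\varrho(\theta')$, we obtain

$$\gamma\le\frac K2+C\gamma\int_\Omega\frac{d\theta'}{\varrho(\theta')}.$$

Call the window bad if $C\int_\Omega\varrho^{-1}>1/2$. On every other window, $\gamma\le K$ and $|q|\le e^{1+\pi}$. The sum of $\varrho^{-1}$ over all centers is at most $CK\log m$. Hence there are at most $k=\lfloor CK\sigma\log m\rfloor$ bad windows. Let $W$ be the set of grid indices in them. Then $|W^c|\ge K$, so $\|\cdot\|_{W^c}$ is a Hilbert norm on $\mathcal P$.

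Let $\mathcal P_0$ consist of the polynomials that vanish to order $\ell=\lceil C\log m\rceil$ at every bad center. For $q^\flat\in\mathcal P_0$, Taylor's theorem gives

$$\max_{j\in W}|q^\flat_j|\le\frac{\pi^\ell}{\ell!}\|q^\flat\|_\infty\le m^{-2}\|q^\flat\|.$$

In particular, $\|q^\flat\|\le2\|q^\flat\|_{W^c}$. Let $\mathcal P_1$ be the orthogonal complement of $\mathcal P_0$ for $\|\cdot\|_{W^c}$. It has dimension at most $k\ell$.

Decompose $q=q^\flat+q^\sharp$ along $\mathcal P_0\oplus\mathcal P_1$. Then $\|q^\flat\|_{W^c}\le\|q\|_{W^c}\le C\sqrt m$, so $|q_j-q_j^\sharp|\le1$ on $W$. Set $D_j=4^i$ if $j\in W$ and $2^i\le|q_j^\sharp|<2^{i+1}$ for an integer $i\ge1$. Otherwise set $D_j=0$. Both required inequalities hold.

By Part 1, only levels $i<m$ occur. Thus $D$ is determined by the bad windows and the signs of $|q_j^\sharp|^2-4^i$ for $1\le i,j\le m$. These are $m^2$ quadratics in at most $2k\ell$ real variables. There are at most $(K+1)^k(Cm^2)^{2k\ell}$ possibilities. □

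## D THE LANDSCAPE ABOVE THE THRESHOLD

By (7) and (10), every second-order point satisfies $\lambda(w)\le\lambda_0:=C_1\mu$ for a numerical constant $C_1$. Thus $w/\lambda_0\in\mathcal Q$. Also, (5) gives $L^2\ge\mu^2/\varepsilon$. If $K\sigma<1$, then Lemma 6(1) gives $\|w\|_\infty\le L$, and Lemma 5 proves Theorem 1. We therefore assume $K\sigma\ge1$, which implies $n\le s$.

Consider triples $(D,T,\nu)$, where $D\in\lambda_0^2\mathcal D$, $T$ is a cyclic interval of $n$ indices, and $\nu\in[0,4]\cap m^{-1}\mathbb Z$. Define

$$G_0=\sum_{j\notin T}|p_j^\star|^2A_j^{\mathsf H}A_j,\qquad M=\tau I+\nu G_0+\sum_{j\notin T}D_jA_j^{\mathsf H}A_j.$$

Write $\|v\|_M^2=\langle v,Mv\rangle$, and let $v_0$ be the unit vector along $M^{-1}G_0x^\star$, which is nonzero almost surely. For each fixed triple, $M$ and $v_0$ are independent of $A_T$. The next lemma uses this independence for all triples at once.

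**Lemma 7.** *With probability at least $1-m^{-11}$, every triple satisfies*

$$\operatorname{tr}M^{-1}\le Cs\langle x^\star,M^{-1}x^\star\rangle+C\varepsilon n/\tau, \tag{14}$$

$$\|A_TM^{-1}x^\star\|^2\le4n\|M^{-1}x^\star\|^2, \tag{15}$$

*and, for all $\alpha\in\mathbb C$, $\omega\in\mathbb C^K$, and $v=\alpha v_0+\sqrt\tau M^{-1/2}\omega$,*

$$\big|\|A_Tv\|-\sqrt n\|v\|\big|\le C\sqrt{\tau\operatorname{tr}M^{-1}+\varepsilon n}\,\big(|\alpha|+\|\omega\|\big). \tag{16}$$

*Proof.* Fix a triple. The law of $M$ is invariant under unitary conjugation. Given its spectrum, $\langle x^\star,M^{-1}x^\star\rangle$ therefore has the law of $\langle g,M^{-1}g\rangle/\|g\|^2$ for an independent standard complex Gaussian $g$. Since $\|M^{-1}\|\le1/\tau$, Bernstein's inequality gives

$$\langle g,M^{-1}g\rangle\ge\tfrac12\operatorname{tr}M^{-1}-C\varepsilon n/\tau,\qquad\|g\|^2\le Cs,$$

except with probability $Ce^{-\varepsilon n}$. This proves (14). Given $M$, (15) is a chi-square tail bound with failure probability $e^{-cn}$.

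For (16), we use the matrix deviation inequality (Liaw et al., 2017). For a real standard Gaussian matrix $\Xi$ with $n$ rows and a bounded set $V$, it states that, with probability at least $1-2e^{-t}$,

$$\sup_{v\in V}\big|\|\Xi v\|-\sqrt n\|v\|\big|\le C\Big(\mathbb E\sup_{v\in V}|\langle g,v\rangle|+\sqrt t\sup_{v\in V}\|v\|\Big),$$

where $g$ is now real standard Gaussian. Let $V$ be the image of the unit ball under $[v_0,\sqrt\tau M^{-1/2}]$, viewed in $\mathbb R^{2K}$. Its radius is at most $\sqrt2$, and the expectation is at most $C\sqrt{1+\tau\operatorname{tr}M^{-1}}$. Apply the inequality with $t=\varepsilon n$ to each of the maps $v\mapsto\sqrt2\operatorname{Re}(A_Tv)$ and $v\mapsto\sqrt2\operatorname{Im}(A_Tv)$. Together they give (16).

By Lemma 6(3) and (5), there are at most $e^{C\varepsilon^2n}$ triples. The total failure probability is at most $e^{-\varepsilon n/2}\le m^{-11}$. □

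*Proof of Theorem 1.* Work on the events of Lemmas 4 and 7. By Lemma 5, it suffices to exclude a second-order point with $\|x\|=1$ and $\|w\|_\infty>L$.

*Step 1: choosing the triple.* Lemma 6 supplies a profile $D$ for $w$ and an interval $T$ on which $L/2\le|w_j|\le2L$. Choose $\nu$ within $1/m$ of $|\rho|^2$. By (6),

$$\|G-G_0\|+\big\||\rho|^2G-\nu G_0\big\|\le C\kappa. \tag{17}$$

We have $|w_j|^2\le9D_j+\min(|w_j|,C\lambda_0)^2$. Hence (7), (10), (17), and $\kappa\le\tau$ give

$$|\rho|^2\langle v,Gv\rangle+\|v\|_w^2\le C\big(\|v\|_M^2+L^2\|A_Tv\|^2\big). \tag{18}$$

*Step 2: curvature bounds the trace.* Take $v=M^{-1}x^\star$ and $\gamma=\langle x^\star,v\rangle=\|v\|_M^2$. By (15), $L^2\|A_Tv\|^2\le4\tau\|v\|^2\le4\gamma$. Equations (12) and (18) then give $m\gamma^2\le C\gamma$. Inserting this in (14) yields

$$\tau\operatorname{tr}M^{-1}\le C\tau s/m+C\varepsilon n\le C\varepsilon n. \tag{19}$$

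Now (16) with $\alpha=0$ gives $L\|A_Tv\|\le C\|v\|_M$ for every $v$. By (18), $\|v\|_w\le C\|v\|_M$ for every $v$.

*Step 3: stationarity locates $x$.* Since $\bar\rho Gz=\bar\rho Gx^\star-|\rho|^2Gx$, equation (17) gives

$$Mx-\bar\rho G_0x^\star=-\bar\rho Gz+\sum_{j\notin T}D_jA_j^{\mathsf H}A_jx+\tau x+\xi,\qquad\|\xi\|\le C\kappa.$$

Pair the right side with any $v$. The first term contributes at most $C\sqrt\kappa\|v\|_M$ by (11). The second contributes at most $2\|wu\|\|v\|_M$, because $D_j\le4|w_j|^2$. The last two contribute at most $C\sqrt\tau\|v\|_M$. By (10) and duality,

$$\|x-\bar\rho M^{-1}G_0x^\star\|_M\le C\sqrt\tau.$$

Thus $x=\alpha v_0+\sqrt\tau M^{-1/2}\omega$ with $\|\omega\|\le C$ and $|\alpha|\le1+\|\omega\|$.

*Step 4: the contradiction.* Equations (16) and (19) give $\|A_Tx\|\ge(1-C\sqrt\varepsilon)\sqrt n\ge\sqrt n/2$. Therefore

$$\|wu\|^2\ge\frac{L^2}4\|A_Tx\|^2\ge\frac\tau{16}\ge\frac{\kappa}{16\varepsilon}.$$

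For small $\varepsilon$, this contradicts (10). □

## E AN ARC WITH HOLES

We now work under the hypotheses of Theorem 2, with $K$ large, and reset the notation. For a large constant $C_2$, put

$$d=K^2/m,\qquad k=\lfloor K^{1/3}\rfloor,\qquad n=2\big\lfloor C_2Kd^{-2}\log^2m\big\rfloor.$$

The assumption $m=o(K^{5/3}/\log K)$ gives

$$k\log m=o(d),\qquad n=o(k). \tag{20}$$

Fix a cyclic interval $I$ of $K-1+k+n$ indices, and measure angles from its midpoint. Then $I=\{j:|\theta_j|<a\}$, where $a=\pi(|I|+1)/m\le\pi/3$. The *depth* of $j\in I$ is the integer $m(a-|\theta_j|)/(2\pi)$.

Let $T$ consist of the $n$ indices of depth at most $n/2$. This set may be empty. Let $I_0=\{j:|\theta_j|\le a/4\}$, so that $|I_0|\ge K/5$. For each $k$-element set of holes $J\subset I_0$, define

$$S=I\setminus(T\cup J),\qquad O=I^c\cup J,\qquad \Gamma_j=\sup\Big\{|q_j|:q\in\mathcal P,\ \max_{i\in O}|q_i|\le1\Big\}.$$

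Note that $|S|=K-1$ and $|O|>K$. The next lemma shows that the holes do not prevent growth on $S$, and it limits the growth on $T$.

**Lemma 8.** *For every $J$, we have $\min_S\Gamma_j\ge m^{20}$ and $\max_S\Gamma_j\ge e^{cd}$. For $j\in T$,*

$$\Gamma_j\le\bar\Gamma:=\exp\Big(C\log m+\frac{C\log^2m}{\max(n,1)}\Big).$$

*Proof. Lower bounds.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N=\lfloor K/4\rfloor$, and put

$$\Psi(\theta)=\mathsf T_N\Big(1+2\,\frac{\cos\theta-\cos a}{1+\cos a}\Big).$$

Then $|\Psi|\le1$ outside $(-a,a)$. At depth $i$, we have $\cos\theta-\cos a\ge cKi/m^2$. Since $\mathsf T_N(1+t)\ge\frac12(1+\sqrt{2t})^N$, it follows that $\Psi\ge\frac12\exp(cd\sqrt{i/K})$ there.

Fix $j\in S$. For each hole at angular distance $\Delta$ from $\theta_j$, multiply $\Psi$ by

$$\frac{\cos(N'(\theta-\theta_j))-\cos(N'\Delta)}{1-\cos(N'\Delta)},$$

with $N'$ chosen below. This factor equals one at $\theta_j$ and zero at the hole.

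If $|\theta_j|\ge a/2$, take $N'=\lceil\pi/(2\Delta)\rceil$. Then $\cos(N'\Delta)\le0$, so each factor has modulus at most one. As $\Delta\ge a/4$, the factors have total degree at most $Ck/a=o(K)$. If $|\theta_j|<a/2$, take $N'=1$. Each factor then has modulus at most $m^2$.

In both cases the product has degree below $K/2$, so a frequency shift places it in $\mathcal P$. In the first case, the depth exceeds $C_2Kd^{-2}\log^2m$, which gives $\Gamma_j\ge m^{20}$ for large $C_2$. In the second case, (20) gives $\Gamma_j\ge\frac12e^{cd}m^{-2k}\ge e^{cd/2}\ge m^{20}$.

*Upper bound.* Suppose $n>0$, so that $d^2/K\le C\log^2m/n$. Let $|q_i|\le1$ on $O$. Lemma 6(1) applies with $s=2K$ and gives $\|q\|_\infty\le e^{Cd}$. For large $C'$, the Taylor polynomial of $q$ at $a$ of degree $\ell=\lceil C'd\rceil\le K$ has error at most

$$e^{Cd}(2\pi d)^{\ell+1}/(\ell+1)!\le1\qquad\text{on }|\theta-a|\le2\pi K/m.$$

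In the variable $t=m(\theta-a)/(2\pi)$, this polynomial is bounded by $2$ at $t=0,1,\dots,K$.

Coppersmith & Rivlin (1992) proved that a real polynomial of degree $\ell\le K$ that is bounded by one at these integers is bounded by $Ce^{C\ell^2/K}$ on $[0,K]$. Chebyshev's extremal inequality extends the bound to $[-n,0]$ at the cost of a factor $\mathsf T_\ell(1+2n/K)\le e^{2\ell\sqrt{n/K}}$. Apply both facts to the real and imaginary parts, and argue symmetrically at $-a$. For $j\in T$ we obtain $\log\Gamma_j\le C(1+d^2/K+d\sqrt{n/K})$, as required. □

## F SPURIOUS MINIMA BELOW THE THRESHOLD

For each $J$, let $x_J$ be a unit vector spanning $\ker A_S$, chosen as a function of $A_S$. Put $u=Ax_J$, and define

$$\hat p=\arg\min_{p\in\mathcal P}\|pu-y\|_O,\qquad \mathcal K_j=\sup_{q\in\mathcal P\setminus\{0\}}\frac{|q_j|}{\|qu\|_O}.$$

These objects are well defined almost surely. Call $J$ *regular* if the following hold.

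- (R1) The smallest nonzero singular value of $A_S$ is at least $m^{-2}$, and $|\langle x_J,x^\star\rangle|^2\le K^{-1}\log K$.
- (R2) We have $m^{-1}\le|u_j|\le\sqrt m$ on $O$, and $\|y\|_{O\cup S}\le m$.
- (R3) We have $|\hat p_j|\ge m^{-2}\mathcal K_j$ on $S\cup T$, and $\|\hat pu-y\|_O\ge m^{-2}$.

The vector $x_J$, the polynomial $\hat p$, and regularity depend only on the rows outside $T$. We first check that regularity is typical.

**Lemma 9.** *Each $J$ is regular with probability $1-o(1)$, uniformly in $J$.*

*Proof.* The squared distance from a row of $A_S$ to the span of the other rows has the $\mathrm{Gamma}(2,1)$ law. The reciprocals of these squared distances sum to $\|A_S^\dagger\|_{\mathrm F}^2$, which therefore has mean $K-1$. The kernel is a uniform line, so $\mathbb P(|\langle x_J,x^\star\rangle|^2>t)=(1-t)^{K-1}$. These facts give (R1). The entries $u_j$, $j\in O$, are standard complex Gaussians, and $\mathbb E\|y\|^2=m$. This gives (R2).

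Condition on $A_S$ satisfying (R1) and on $u|_O$. Since $|p_j^\star|\ge1/m$, the entries of $y|_O$ are then independent complex Gaussians with variances at least $m^{-2}/2$. A fixed linear functional of $y|_O$ of norm one therefore has modulus below $m^{-2}$ with probability at most $2m^{-2}$. Apply this to each $\hat p_j/\mathcal K_j$, and to one functional that annihilates $\{(qu)|_O:q\in\mathcal P\}$. A union bound gives (R3). □

For regular $J$, (R2) gives $\Gamma_j/m\le\mathcal K_j\le m\Gamma_j$ and $\|\hat pu\|_O\le m$. Hence

$$m^{-3}\Gamma_j\le|\hat p_j|\le m^2\Gamma_j\qquad(j\in S\cup T). \tag{21}$$

In particular, $|\hat p_j|\ge m^{17}$ on $S$. Let $\hat v\perp x_J$ solve $\hat p_jA_j\hat v=y_j$ for $j\in S$. Then $\|\hat v\|\le m^{-14}$. Let $T_0=\{j\in T:|\hat p_j|<m^4\}$, and set

$$x_{J,j}=\begin{cases}x_J+\hat v,&j\in T_0,\\ x_J+\hat v-(p_j^\star/\hat p_j)\,x^\star,&j\in T\setminus T_0.\end{cases}$$

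For irregular $J$, set $x_{J,j}=x_J$. In all cases these vectors are independent of $A_T$, and $\|x_{J,j}-x_J\|\le m^{-3}$.

Put $\delta=m^{-12}/\bar\Gamma$. Call $J$ *matched* if

$$|A_jx_{J,j}|\le\delta\|x_{J,j}\|\qquad\text{for every }j\in T.$$

When $T$ is nonempty, a given $J$ is very unlikely to be matched. The next lemma shows that there are enough choices of holes to compensate.

**Lemma 10.** *With probability $1-o(1)$, some $J$ is both regular and matched.*

*Proof.* Given the rows outside $T$, each $J$ is matched with probability exactly

$$\pi_0=(1-e^{-\delta^2})^n=(1+o(1))\delta^{2n}.$$

By (20) and the definition of $\bar\Gamma$, we have $\pi_0=K^{-o(k)}$. Let $N$ be the number of choices of $J$, and let $Z$ count the regular matched ones. Lemma 9 gives $\mathbb EZ=(1-o(1))N\pi_0$.

The fraction of pairs $(J,J')$ with $|J\cap J'|>k/2$ is at most $2^k(5k/K)^{k/2}\le K^{-k/4}=o(\pi_0^2)$.

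For any other pair, put $\ell=|J\setminus J'|\ge k/2$. The rows common to the two sets $S$ have a kernel of dimension $\ell+1$. Within it, $x_J$ and $x_{J'}$ are determined by disjoint sets of Gaussian rows, so they span independent uniform lines. Thus $\varsigma=1-|\langle x_J,x_{J'}\rangle|^2$ satisfies $\mathbb P(\varsigma\le t)=t^\ell$, and

$$\mathbb E\varsigma^{-n}=\frac{\ell}{\ell-n}=1+o(1),\qquad\mathbb P(\varsigma<m^{-2})\le m^{-k}=o(\pi_0^2).$$

The sine of the angle is a metric on complex lines. When $\varsigma\ge m^{-2}$, the squared sine between $x_{J,j}$ and $x_{J',j}$ is therefore at least $\varsigma(1-2m^{-2})^2$. Two standard complex Gaussians with correlation $b$ have joint density at most $\pi^{-2}(1-|b|^2)^{-1}$. Multiplying over the independent rows in $T$ gives

$$\mathbb P(J\text{ and }J'\text{ are matched})\le\frac{\delta^{4n}\,\mathbb E\varsigma^{-n}}{(1-2m^{-2})^{2n}}+o(\pi_0^2)=(1+o(1))\pi_0^2.$$

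Consequently $\mathbb EZ^2\le(1+o(1))N^2\pi_0^2$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

*Proof of Theorem 2.* With probability $1-o(1)$, we have $\|A\|\le m$ and $\|y\|\le m$, and there is a regular matched $J$. Consider the compact region

$$\mathcal R=\big\{(p,x_J+v):\ \|(p-\hat p)u\|_O\le\tfrac12m^{-2},\ v\perp x_J,\ \|v\|\le m^{-12}\big\}$$

in the slice $\langle x_J,x\rangle=1$. We show that the loss on its boundary exceeds the loss at an interior point.

*Step 1: the loss on $O\cup T_0$.* On $\mathcal R$, (R3) gives $|p_j-\hat p_j|\le|\hat p_j|/2$ for $j\in S\cup T$, and (R2) gives $|p_j|\le2m^2$ for $j\in O$. Thus $\|pAv\|_O\le2m^{-9}$. For $j\in T_0$, matching gives $|A_j(x_J+v)|\le3m^{-11}$, while $|p_j|\le2m^4$.

Up to an error of norm $Cm^{-6}$, the residual therefore equals $pu-y$ on $O$ and $-y$ on $T_0$. Put $F_0=\|\hat pu-y\|_O^2+\|y\|_{T_0}^2$, so that $m^{-4}\le F_0\le m^2$. The orthogonality of the least-squares residual gives

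$$\Big|\,\|pA(x_J+v)-y\|_{O\cup T_0}^2-F_0-\|(p-\hat p)u\|_O^2\Big|\le Cm^{-5}. \tag{22}$$

*Step 2: an interior point.* At $(\hat p,x_J+\hat v)$, the residual vanishes on $S$. For $j\in T\setminus T_0$, it equals $\hat p_jA_jx_{J,j}$. By (21) and matching, its modulus is at most $2m^2\bar\Gamma\delta=2m^{-10}$. Hence $F(\hat p,x_J+\hat v)\le F_0+Cm^{-5}$.

*Step 3: the boundary.* If $\|(p-\hat p)u\|_O=m^{-2}/2$, then (22) gives $F\ge F_0+m^{-4}/4-Cm^{-5}$. If $\|v\|=m^{-12}$, then

$$\|pA(x_J+v)-y\|_S\ge\tfrac12m^{17}\cdot m^{-2}\cdot m^{-12}-m\ge2,$$

so $F\ge F_0+1$.

The minimum of $F$ over $\mathcal R$ is therefore attained in the interior. Every nearby pair can be rescaled continuously into the slice without changing $F$. The minimizer is thus a local minimizer in the full space.

By (22), its loss is at least $m^{-4}-Cm^{-5}>0$. The correlation bound follows from (R1) and $\|v\|\le m^{-12}$. Finally, $\|x\|\ge1$ and $\|h\|\ge\max_j|p_j|/\sqrt K$. Lemma 8, (20), and (21) then give $\|h\|\|x\|\ge e^{cK^2/m}$. □
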